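# AN ASYNCHRONOUS BUNDLE METHOD WITH A $1/k^3$ RATE, AND A MATCHING LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much an asynchronous parameter server can gain by keeping a separate model of every worker's loss. For smooth convex losses that each depend on $r$ linear features of the decision variable, we give a deterministic bundle method whose error after $k$ iterations is at most $\sum_i L_iD_i^2(\tau_i/k)^3$, up to a factor polynomial in $r$ and $\log k$. Here $L_i$, $D_i$ and $\tau_i$ are the smoothness constant, feature radius and delay bound of worker $i$. This improves on the $1/k^2$ rate of accelerated methods and charges each worker only for its own delay. The hidden factor is independent of the number of workers, the dimension and the regularizer. We also prove that the exponent $3$ is the best that holds for all $r$, even for randomized algorithms with unlimited local computation and polynomially long messages.

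## 1 INTRODUCTION

A central server and $n$ workers cooperate to solve

$$\text{minimize } F(x)\triangleq\sum_{i=1}^n f_i(A_ix)+R(x),\qquad x\in\mathbf R^d. \tag{1}$$

The server knows the matrices $A_i\in\mathbf R^{r\times d}$ and the proper closed convex function $R$. It learns about the smooth convex loss $f_i:\mathbf R^r\to\mathbf R$ only by asking worker $i$ for values and gradients, and the answers arrive with delays. We think of $r$ as small and of $n$ and $d$ as arbitrary. Examples include training a linear model on many devices that each hold a few samples, and coordinating agents that each expose a few variables (Parshakova et al., 2023).

Cederberg et al. (2025) asked whether an asynchronous method can profit from a more accurate model of the objective. Their server keeps a bundle of cuts for each worker and performs well in experiments. Their guarantee, however, is $\mathcal O(\tau/k)$, where $\tau$ is the largest delay, and it is the same for every bundle size. An accelerated gradient method that waits for all workers already achieves $\mathcal O(\tau^2/k^2)$. For losses of unrestricted dimension, first-order methods cannot improve on $1/k^2$ (Woodworth et al., 2018). Any gain in the exponent must therefore come from structure in the individual losses.

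**Contributions.** We show that low local dimension yields such a gain, and we determine its size.

- A bundle method with $r+1$ points and $r+1$ cuts per worker has error $\tilde{\mathcal O}\big(\sum_iL_iD_i^2(\tau_i/k)^3\big)$ (Theorem 4.4). It needs no continuity of second derivatives.
- Under quadratic growth, the iteration count scales with the cube root of the condition number (Theorem 4.6).
- No algorithm attains an exponent above $3$ for all $r$ (Theorem 4.8). This covers local steps, proximal steps and higher-order information, provided that each reply fits in polynomially many bits.

Throughout, $\tilde{\mathcal O}$ hides factors polynomial in $r$ and $\log k$. These factors are large, so our results concern complexity rather than practical speed. Unlike the method of Cederberg et al., ours takes the delay bounds as input.

**Outline.** Earlier work is reviewed in §2. The method is described in §3 and its guarantees in §4. The queries to the workers are specified in §5, and §6 lists open questions. All proofs are in the appendix.

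## 2 RELATED WORK

**Bundle methods.** Separate cutting-plane models for the terms of a sum are widely used (see Parshakova et al., 2023), also asynchronously (Iutzeler et al., 2020; Cederberg et al., 2025). Accelerated bundle-level methods attain $1/k^2$ on smooth problems (Lan, 2015). Bundles provably help on piecewise smooth functions (Zhang & Sra, 2025; Lin & Zhang, 2026), where they recover rates typical of smooth problems.

**Parallel and asynchronous optimization.** If only the smoothness of the sum is controlled, the slowest worker determines the deterministic part of the optimal time (Tyurin, 2026). Multi-timescale primal-dual methods let blocks update at individual rates (Zhang & Jaillet, 2025), as our method does.

**Low-dimensional components.** Dong et al. (2022) and Ghadiri et al. (2024) minimize sums like (1) to high accuracy with a number of queries nearly linear in $nr$. They bound the total number of queries rather than the parallel time. Interior-point methods need about $\sqrt{nr}$ Newton steps (Nesterov & Nemirovskii, 1994). Both bounds grow with $n$. Rates of order $1/k^3$ are known for Lipschitz Hessians (Nesterov, 2008), and cube-root complexities are known for quadratics of bounded trace (Liu & Fang, 2023). To our knowledge, no published bound for (1) improves on $1/k^2$ uniformly in $n$ and $d$.

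**Borrowed techniques.** We control inexact centering through a sum of local potentials, as robust interior-point methods do (Lee et al., 2019). Our metric satisfies a secant equation, following Tunçel (2001). We increase the weight of heavily loaded blocks, as in Christiano et al. (2011) and Mądry (2013). The averaging step resembles that of Doikov & Nesterov (2020). The lower bound combines pointer chasing (Nisan & Wigderson, 1993) with a nested version of polynomial designs (Nisan & Wigderson, 1994).

## 3 ALGORITHM

### 3.1 MAIN IDEA

We use the bundle to define a local metric and to certify a small duality gap. Fix a worker and drop its index. Let $\phi$ equal $f$ on a large ball $B$, specified in §3.3, and $+\infty$ outside it. Put $m=r+1$. A *bundle* consists of

- points $(w_j,\alpha_j)$ with $\alpha_j\ge\phi(w_j)$, for $j=1,\dots,m$;
- cuts $(s_l,\beta_l)$ with $\beta_l\ge\phi^*(s_l)$, for $l=1,\dots,m$;
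- an anchor $(p,q)\in\mathbf R^r\times\mathbf R^r$ and a scale $\nu>0$.

Bars denote averages, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $W$ and $S$ have columns $w_j-p$ and $s_l-q$, and define

$$C=W^TS/\nu,\qquad G=\bar\alpha+\bar\beta-\langle\bar w,\bar s\rangle .$$

Thus $G$ is the average of the non-negative linearization errors $\alpha_j+\beta_l-\langle w_j,s_l\rangle$. With $\Pi=I-\mathbf 1\mathbf 1^T/m$, let $U$ be a matrix nearest to $C$ subject to $U^TU=UU^T=\Pi$, and put $E=C-U$. The *potential* and *excess* of the bundle are

$$\psi=\frac G\nu+\frac\Lambda2\|E\|^2,\qquad \omega=\max\{\psi-9m,0\},\qquad\text{where }\Lambda=10^7m^4 .$$

**Lemma 3.1.** *If $\psi\le10m$, then $S$ has rank $r$ and $\phi(p)+\phi^*(q)-\langle p,q\rangle\le40m\nu$. Moreover, $\hat w=p+250m(p-\bar w)$ and $\hat s=q+250m(q-\bar s)$ are convex combinations of the $w_j$ and of the $s_l$, respectively, with weights at most $2/m$.*

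Let $\hat\alpha$ and $\hat\beta$ be the same combinations of the $\alpha_j$ and the $\beta_l$.

The method shrinks the scales while keeping every excess at most one. The anchor $p$ follows $Ax$ unless this would require a long move in the local metric. In that case the move is clipped, and $p$ falls behind.

This explains the rate. A worker whose bundle is updated about $k_i=k/\tau_i$ times falls behind by about $D_i/k_i$ when clipped, which costs $L_iD_i^2/k_i^2$. The analysis shows that only a weighted fraction of about $1/k_i$ of the workers pays this cost.

### 3.2 UPDATING A BUNDLE

Let $T=(SS^T)^{1/2}/\nu$. *Normalized coordinates* replace a point $z$ by $T(z-p)$, a slope $s$ by $T^{-1}(s-q)/\nu$, and the function by $(\phi-\langle q,\cdot\rangle)/\nu$. This preserves $C$ and $\psi$, and gives $p=q=0$, $\nu=1$ and $SS^T=I$. We use these coordinates throughout this subsection.

With $U$ held fixed, the gradients of $\psi$ in $p$ and $q$ are

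$$u=-\Lambda\sum_{j,l}E_{jl}s_l,\qquad v=-\Lambda\sum_{j,l}E_{jl}w_j .$$

Its gradients in $w_j$ and $s_l$ are $-g_j/m$ and $-z_l/m$, where

$$g_j=\bar s-m\Lambda\sum_lE_{jl}s_l,\qquad z_l=\bar w-m\Lambda\sum_jE_{jl}w_j .$$

The matrix $\pi_{jl}=(1+U_{jl})/m$ is doubly stochastic. Put $g_l'=\sum_j\pi_{jl}g_j$.

A *probe* at $\zeta\in\mathbf R^r$ is a point $(w',\alpha')$ and a cut $(s',\beta')$ such that

$$\alpha'+\beta'-\langle w',s'\rangle+\tfrac12\|w'+s'-\zeta\|^2\le1. \tag{2}$$

Probes are computed from queries in §5. A *null step* of size $\theta\in[0,1/2]$ takes a probe at $z_l+g_l'$ for each $l$ and sets

$$\begin{aligned}(w_j,\alpha_j)&\leftarrow(1-\tfrac54\theta)(w_j,\alpha_j)+\theta\textstyle\sum_l\pi_{jl}(w_l',\alpha_l')+\tfrac\theta4(\hat w,\hat\alpha),\\ (s_l,\beta_l)&\leftarrow(1-\tfrac54\theta)(s_l,\beta_l)+\theta(s_l',\beta_l')+\tfrac\theta4(\hat s,\hat\beta).\end{aligned}$$

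These are convex combinations, so the result is again a bundle.

**Lemma 3.2.** *There is a number $1\le K\le m^{\mathcal O(1)}$, depending only on $m$, with the following property. Let $\psi\le10m$. Take a null step of size $\theta$, where $\theta=0$ if $\psi<9m$. Move the anchor by $(\Delta p,\Delta q)$ and multiply the scale by $e^\chi$, where $\|\Delta p\|,\|\Delta q\|,|\chi|\le1$. Then $\|u\|,\|v\|\le K$, and the new potential satisfies*

$$\psi^+\le\psi+\langle u,\Delta p\rangle+\langle v,\Delta q\rangle-\theta(\langle u,v\rangle+1)+K\big(\theta^2+\|\Delta p\|^2+\|\Delta q\|^2+|\chi|\big).$$

A null step thus reduces a large potential unless $\langle u,v\rangle$ is sufficiently negative. In that case we reduce it by moving the anchor. Given $\eta>0$, we choose a metric $M$ and a drift $h$ as follows.

(a) If $\omega=0$, take $M=I$, $h=0$ and no null step.

(b) If $\omega>0$ and $\langle u,v\rangle>-1/2$, take $M=I$, $h=0$ and a null step of size $1/(4K)$.

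(c) Otherwise take no null step, and set

$$M=I-\frac{vv^T}{\|v\|^2}+\frac{uu^T}{|\langle u,v\rangle|},\qquad h=\eta\omega u .$$

**Lemma 3.3.** *There is a number $1\le K_1\le m^{\mathcal O(1)}$, depending only on $m$, with the following property. Let $\omega\le1$ and $\eta,\|b\|_M,|\chi|\le1/K_1$. Apply the rule above, move the anchor by $(b,Mb+h)$, and multiply the scale by $e^\chi$. Then $M\succ0$, $\|h\|_{M^{-1}}\le K_1\eta\omega$, and*

$$\omega^+\le\begin{cases}(1-\eta/4)\omega+K_1(\|b\|_M^2+|\chi|)&\text{if }\omega>0,\\ K_1(\|b\|_M+|\chi|)&\text{if }\omega=0.\end{cases}$$

### 3.3 THE MASTER PROBLEM

The input is an iteration budget $k$ and the constants $\tau_i,L_i,D_i$ of Assumptions 4.1–4.3. Let $N$ be the largest power of two not exceeding $k/2$, and set

$$\ell=\ln(36N^5),\qquad\eta=\frac1{160K_1^4},\qquad\rho=2K_1\eta,\qquad\delta=\frac{\eta}{8K_1\ell},\qquad\gamma=\frac{\ell}{\delta N}.$$

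The bundle of worker $i$ is updated once per *window* of $N_i$ iterations, where $N_i$ is the least power of two that is at least $5m^2\ell\tau_i$. Put $\gamma_i=\gamma N_i\ge1/N$. Call worker $i$ *active* if $\gamma_i\le1$, in which case $N_i$ divides $N$. The ball $B_i$ is centered at zero and has radius $\varrho_i=6ND_i$.

The server holds an iterate $x$ and slopes $y_i\in\mathbf R^r$. Let $\operatorname{hub}(t)$ equal $t^2/2$ for $t\le\rho$ and $\rho t-\rho^2/2$ otherwise. With $a_i=\gamma_iT_iA_i(\tilde x-x)$, the master problem is

$$\underset{\tilde x}{\text{minimize}}\quad R(\tilde x)+\sum_{i=1}^n\langle y_i,A_i\tilde x\rangle+\sum_{i\text{ active}}\frac{\nu_i}{\gamma_i^2}\Big(\operatorname{hub}(\|a_i\|_{M_i})+\langle h_i,a_i\rangle\Big). \tag{3}$$

At a solution, define for each active worker

$$b_i=\frac{a_i}{\max\{1,\|a_i\|_{M_i}/\rho\}},\qquad\tilde y_i=y_i+\frac{\nu_i}{\gamma_i}T_i(M_ib_i+h_i). \tag{4}$$

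For the other workers put $\tilde y_i=y_i$.

To initialize a bundle, take vectors $o_1,\dots,o_m\in\mathbf R^r$ with Gram matrix $\Pi$. Dropping the worker index on the bundle, set

$$\begin{gathered}p=A_ix,\qquad q=\nabla f_i(0),\qquad\nu=e^\ell L_iD_i^2\gamma_i^3\ \ge\ L_i\varrho_i^2,\\ w_j=p+\tfrac{\varrho_i}2o_j,\qquad\alpha_j=f_i(0)+\langle q,w_j\rangle+\tfrac12L_i\varrho_i^2,\\ s_l=q+\tfrac{2\nu}{\varrho_i}o_l,\qquad\beta_l=2\nu-f_i(0).\end{gathered} \tag{5}$$

Smoothness and convexity show that this is a bundle. It has $C=\Pi$ and $G\le5\nu/2$, so $\omega=0$.

---

**Algorithm 1**

**Initialization:** collect $f_i(0)$ and $y_i=\nabla f_i(0)$ from all workers. Let $x$ minimize $R(x)+\sum_i\langle y_i,A_ix\rangle$. If no worker is active, return $x$. Otherwise build the bundles (5).

**For** $t=0,\dots,N-1$:

1. For each active $i$ with $N_i\mid t$, compute $T_i$ and choose $M_i,h_i$ by (a)–(c). In case (b), start the queries for the probes and continue without waiting.
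2. Solve (3), compute (4), and set $x\leftarrow x+\gamma(\tilde x-x)$ and $y\leftarrow y+\gamma(\tilde y-y)$.
3. For each active $i$ with $N_i\mid t+1$, let $\bar b_i$ and $X_i$ be the averages of $b_i$ and $\|b_i\|_{M_i}^2$ over the window. Complete the null step, if any, and set
$$p_i\leftarrow p_i+T_i^{-1}\bar b_i,\qquad q_i\leftarrow y_i,\qquad\nu_i\leftarrow\nu_i\exp(X_i-\delta\gamma_i).$$

**Return** $x$.

---

## 4 CONVERGENCE ANALYSIS

Each iteration takes one unit of time, whether or not an answer arrives during it. Let $x^\star$ be a solution of (1).

**Assumption 4.1.** Worker $i$ handles one query at a time. A query sent at time $t$ is answered by time $t+\tau_i$, where $\tau_i\ge1$ is an integer.

**Assumption 4.2.** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$.

**Assumption 4.3.** The domain of $R$ is bounded, and $\|A_ix\|\le D_i$ on it, with $D_i>0$.

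### 4.1 UPPER BOUNDS

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold and let $k\ge2\max_i\tau_i$. Algorithm 1 stops by time $k$, and its output satisfies*

$$F(x)-F(x^\star)\le(r+1)^{\mathcal O(1)}(\log k)^9\sum_{i=1}^nL_iD_i^2\Big(\frac{\tau_i}k\Big)^3 .$$

*Remark* 4.5. If no delay bounds are known, one can set every $\tau_i=1$ and wait for all answers in each iteration. The error after $k$ such iterations is $\tilde{\mathcal O}(\sum_iL_iD_i^2/k^3)$.

The next result uses the parameters of Cederberg et al. (2025) and does not require a bounded domain. Put

$$L=\sum_iL_i,\qquad\tau=\max_i\tau_i,\qquad\bar\tau=\Big(\frac1L\sum_iL_i\tau_i^3\Big)^{1/3}\le\tau .$$

**Theorem 4.6.** *Let Assumptions 4.1 and 4.2 hold, let each $A_i$ have operator norm at most one, and let $D\ge\|x_0-x^\star\|$ be given. Then error $\tilde{\mathcal O}(LD^2\bar\tau^3/k^3)$ is attainable in $k\ge2\tau$ iterations.*

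*Suppose also that $F(x)-F(x^\star)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$, with $\mu>0$ known. If Algorithm 1 is restarted every $\tilde{\mathcal O}(\tau+\bar\tau(L/\mu)^{1/3})$ iterations, its $j$th output is within $2^{-j}D$ of $x^\star$.*

| Method | Error after $k$ iterations | Iterations per halving under growth |
|---|---|---|
| Cederberg et al. (2025) | $LD^2\tau/k$ | $\tau L/\mu$ |
| Accelerated gradient with waiting | $LD^2\tau^2/k^2$ | $\tau(L/\mu)^{1/2}$ |
| Algorithm 1 | $LD^2\bar\tau^3/k^3$ | $\tau+\bar\tau(L/\mu)^{1/3}$ |

Table 1: Orders of the guarantees when $L\ge\mu$. The last row omits factors polynomial in $r$ and $\log k$.

*Remark* 4.7. Low local dimension does not by itself speed up existing methods. Take the losses $\frac12(x_1-1)^2$ and $\frac12(x_i-x_{i-1})^2$, $i=2,\dots,n$, on $[0,1]^n$, with $n=k+1$ and $\tau_i=1$. Consider a method that starts at zero and leaves a coordinate at zero until some gradient involves it, as the first two methods in Table 1 do. At time $k$ it has $x_n=0$. Its error is therefore at least $1/(2n)=\sum_iL_iD_i^2/(2(k+1)^2)$, although $r=1$.

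### 4.2 LOWER BOUND

Put $k_i=k/\tau_i$. In an *$a$-protocol*, the server may send an arbitrary request to any idle worker $i$. The reply arrives $\tau_i$ time units later. It consists of at most $k_i^a$ bits, and may depend in any way on $f_i$, the requests received, and shared randomness. The server outputs a point at time $k$.

**Theorem 4.8.** *For every $a\ge1$ and $\xi\in(0,1)$ there are integers $r$ and $k_0$ with the following property. Suppose that, for every $i$, we have $k_i\ge k_0$ and at least $k_i^{2+\xi}$ workers share the triple $(L_i,D_i,\tau_i)$. Then there are matrices $A_i$, a polytope indicator $R$, and random losses satisfying Assumptions 4.2 and 4.3, such that the output of every $a$-protocol obeys*

$$\mathbf E[F(x)-F(x^\star)]\ge\sum_{i=1}^nL_iD_i^2\Big(\frac{\tau_i}k\Big)^{3+\xi}.$$

*The same bound holds for algorithms that receive exact values and gradients.*

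*Remark* 4.9. Theorem 4.4 is therefore false with any exponent above $3$, however its constant depends on $r$. A condition on the number of workers is to be expected, since interior-point methods converge linearly on a time scale of $\sqrt{nr}$ steps.

## 5 IMPLEMENTATION

*Computing a probe.* We use the center-of-gravity method (Levin, 1965; Newman, 1965) in normalized coordinates. Let $Q(z)=\frac12\|z-\zeta\|^2$. After $t$ queries, let $\check\phi_t$ be the maximum of the tangents found so far, restricted to the domain of $\phi$. Let $\underline V_t=\min(\check\phi_t+Q)$, and let $\overline V_t$ be the least observed value of $\phi+Q$.

The first query is any point of the domain, and the second minimizes $\check\phi_1+Q$. While $\overline V_t-\underline V_t>1$, we query the centroid of $\mathcal K_t=\{\check\phi_t+Q<\overline V_t\}$.

**Lemma 5.1.** *If $\nu_i\ge e^{-\ell}L_i\varrho_i^2$, this procedure yields a probe within $5m\ell$ queries.*

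The hypothesis always holds in Algorithm 1, since a scale falls by at most a factor $e^{\delta\gamma N}=e^\ell$. The $m$ probes of a null step therefore fit in one window.

*Work at the server.* The bundles occupy $\mathcal O(nr^2)$ numbers. Our bounds do not count the cost of solving the convex problem (3) or of computing centroids in $\mathbf R^r$.

## 6 DISCUSSION

For smooth losses of low dimension, a separate model for each worker improves the accelerated rate by a factor of about $k$. No use of the workers' information improves the exponent further for all $r$.

Three questions remain open here. First, can the dependence on $r$ be made small enough for practical use? Second, can the dependence on individual delays be obtained without knowing them? Third, our lower bound is stated in terms of the radii $D_i$, and we have not shown that Theorem 4.6 is optimal for the smaller class defined by a Euclidean radius.

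## A APPENDIX

### A.1 BUNDLE UPDATES

*Proof of Lemma 3.1.* In an orthonormal basis of $\mathbf R^m$ whose last vector is $\mathbf 1/\sqrt m$, write

$$U=\begin{pmatrix}U_0&0\\0&0\end{pmatrix},\qquad E=\begin{pmatrix}E_0&e_2\\e_1^T&e_3\end{pmatrix},$$

where $U_0$ is orthogonal. Since $\|E\|^2\le20m/\Lambda\le1/16$, the matrix $C_0=U_0+E_0$ has an inverse of operator norm at most $2$. Hence $\Pi S^T$ has rank $r$ and is injective.

Let $\lambda\perp\mathbf 1$ have coordinates $-C_0^{-T}e_1/\sqrt m$. Then $\Pi C^T(\mathbf 1/m+\lambda)=0$, so $W(\mathbf 1/m+\lambda)=0$. Thus $p$ and $\hat w$ are affine combinations of the $w_j$ with weights $\mathbf 1/m+\lambda$ and $\mathbf 1/m+(1+250m)\lambda$. All these weights lie in $[0,2/m]$, because

$$(1+250m)\|\lambda\|\le502m\sqrt{20/\Lambda}<1/m .$$

The same argument applies to $q$ and $\hat s$. By convexity, $\phi(p)+\phi^*(q)-\langle p,q\rangle$ is at most a combination of the linearization errors with weights at most $4/m^2$. It is therefore at most $4G\le40m\nu$.

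For later use, the last coordinate of $C^T(\mathbf 1/m+\lambda)=0$ gives

$$|e_3|\le2\|e_1\|\|e_2\|. \tag{6}$$

∎

*Proof of Lemma 3.2.* We work in normalized coordinates and keep $U$ fixed, which can only overestimate $\psi^+$.

**Size of the vectors.** Since $SS^T=I$ and $W^T=CS^T$, the vectors $w_j,s_l,g_j,z_l,u,v,\hat w,\hat s$ have norm $m^{\mathcal O(1)}$. For a probe, add the inequalities $\alpha'+\bar\beta\ge\langle w',\bar s\rangle$ and $\bar\alpha+\beta'\ge\langle\bar w,s'\rangle$ and use (2). This gives $\langle w'-\bar w,s'-\bar s\rangle\ge-1-G$. Hence

$$\|w'-\bar w\|^2+\|s'-\bar s\|^2\le\|w'+s'-\bar w-\bar s\|^2+2+2G\le m^{\mathcal O(1)},$$

where the last step uses $\|w'+s'-\zeta\|^2\le2$.

**The remainder.** At $\nu=1$, the potential is $\bar\alpha+\bar\beta$ plus a polynomial of degree four in the vectors, with coefficients of size $m^{\mathcal O(1)}$. Taylor's theorem therefore gives the claim for $\chi=0$, provided that the derivative $\dot\psi$ in $\theta$ at zero satisfies

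$$\dot\psi\le-\langle u,v\rangle-1\qquad\text{when }\psi\ge9m. \tag{7}$$

The new values of $G$ and $\|C\|$ are then $m^{\mathcal O(1)}$, so rescaling adds at most $m^{\mathcal O(1)}|\chi|$. It remains to prove (7).

**The move toward the probes.** Put $J=I-\Pi$ and $\sigma=\|JC\|^2+\|CJ\|^2$. Then $\|e_1\|^2+\|e_2\|^2\le\sigma\le2\|E\|^2$. The definitions give $\bar g=\bar s+u$, $\bar z=\bar w+v$, and

$$\begin{aligned}\tfrac1m\textstyle\sum_j\langle g_j,w_j\rangle=\tfrac1m\sum_l\langle z_l,s_l\rangle&=\langle\bar w,\bar s\rangle-\Lambda\langle E,C\rangle,\\ \langle\bar g,\bar z\rangle&=\langle\bar w,\bar s\rangle-\Lambda\sigma+\langle u,v\rangle,\\ \tfrac1m\textstyle\sum_l\langle z_l,g_l'\rangle&=\langle\bar g,\bar z\rangle+\Lambda^2\langle U,EC^TE\rangle.\end{aligned}$$

By (2) and $\langle w_l'-z_l,s_l'-g_l'\rangle\le\frac14\|w_l'+s_l'-z_l-g_l'\|^2$,

$$\alpha_l'+\beta_l'-\langle g_l',w_l'\rangle-\langle z_l,s_l'\rangle\le1-\langle z_l,g_l'\rangle .$$

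The derivative of $\psi$ along any motion of the points and cuts is

$$\tfrac1m\textstyle\sum_j(\dot\alpha_j-\langle g_j,\dot w_j\rangle)+\tfrac1m\sum_l(\dot\beta_l-\langle z_l,\dot s_l\rangle).$$

The move toward the probes thus contributes at most

$$1-G-\langle u,v\rangle+\Lambda\sigma-2\Lambda\langle E,C\rangle-\Lambda^2\langle U,EC^TE\rangle. \tag{8}$$

**The other two moves.** Moving all points toward $(\hat w,\hat\alpha)$ at unit rate gives $\dot C=-C-250mJC$. It also gives $\dot G\le G$, because the weights of $\hat w$ are at most $2/m$. The cuts behave symmetrically. At rate $1/4$, these two moves contribute at most

$$\tfrac12G-\tfrac12\Lambda\langle E,C\rangle-\tfrac{125}2m\Lambda\sigma. \tag{9}$$

**Adding up.** As $U_0$ is an orthogonal matrix nearest to $C_0$, it is the polar factor of $C_0$, and $U_0^TE_0$ is symmetric. Expanding $C=U+E$ gives

$$\langle U,EC^TE\rangle=\|E_0\|^2+\langle U_0,\ E_0E_0^TE_0+e_2e_2^TE_0+E_0e_1e_1^T+e_3e_2e_1^T\rangle .$$

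By (6) and $\|E_0\|\le1/4$, this is at least

$$\tfrac34\|E_0\|^2-\sigma\|E_0\|-\tfrac12\sigma^2\ \ge\ \tfrac12\|E_0\|^2-\tfrac32\sigma^2 .$$

Also $\langle E,C\rangle\ge\|E\|^2-\sqrt m\|E_0\|$. Adding (8) and (9) yields

$$\begin{aligned}\dot\psi+\langle u,v\rangle\le{}&1-\tfrac12G-\tfrac52\Lambda\|E\|^2+\big(\tfrac52\sqrt m\Lambda\|E_0\|-\tfrac12\Lambda^2\|E_0\|^2\big)\\&+\Lambda\sigma\big(1+\tfrac32\Lambda\sigma-\tfrac{125}2m\big).\end{aligned}$$

The first bracket is at most $25m/8$. The second is negative, since $\Lambda\sigma\le4\psi\le40m$. So the right side is at most $1+25m/8-\psi/2$, which is at most $-1$ when $\psi\ge9m$ and $m\ge2$. ∎

*Proof of Lemma 3.3.* We apply Lemma 3.2, taking $K_1$ to be a sufficiently large power of $2K$. Case (a) is immediate.

In case (b), the terms in $\theta$ total at most $-1/(16K)$. The other terms total at most $5K/K_1\le1/(32K)$. Thus $\omega^+\le\max\{\omega-1/(32K),0\}\le(1-\eta/4)\omega$.

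In case (c), $M$ is a BFGS matrix with $Mv=-u$ and

$$M^{-1}=\Big(I-\frac{vu^T}{\langle u,v\rangle}\Big)\Big(I-\frac{uv^T}{\langle u,v\rangle}\Big)+\frac{vv^T}{|\langle u,v\rangle|}.$$

Both matrices are positive definite, with norms polynomial in $K$. Also $\|u\|_{M^{-1}}^2=-\langle u,v\rangle\le K^2$, which bounds $h$. The first-order terms equal

$$\langle u,b\rangle+\langle v,Mb+h\rangle=\eta\omega\langle u,v\rangle\le-\eta\omega/2 .$$

The remainder is at most $K_1(\|b\|_M^2+|\chi|)+2K^3\eta^2\omega^2$, and its last term is at most $\eta\omega/4$. ∎

*Proof of Lemma 5.1.* On the domain of $\phi$, every tangent is within $2L_i\varrho_i^2/\nu_i\le\Omega\triangleq2e^\ell$ of the normalized function. Hence $\overline V_2-\underline V_2\le\Omega$, and $\check\phi_t+Q\le\underline V_t+2\Omega$ on $\mathcal K_2$ for all $t\ge2$.

Let $z^\circ$ minimize $\check\phi_t+Q$. If $\overline V_t-\underline V_t>1$, convexity gives

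$$\mathcal K_t\supseteq z^\circ+(\mathcal K_2-z^\circ)/(2\Omega).$$

On the other hand, $\mathcal K_{t+1}$ is a convex subset of $\mathcal K_t$ that misses its centroid. A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side (Grünbaum, 1960). So $(1-1/e)^{t-2}\ge(2\Omega)^{-r}$ until the procedure stops. It therefore uses at most $3+3r\ln(2\Omega)\le5m\ell$ queries.

At termination, let $w'$ be the best query point and put

$$\alpha'=\phi(w'),\qquad s'=\zeta-z^\circ\in\partial\check\phi_t(z^\circ),\qquad\beta'=\langle s',z^\circ\rangle-\check\phi_t(z^\circ)\ge\phi^*(s').$$

The left side of (2) then equals $\overline V_t-\underline V_t\le1$. ∎

### A.2 CONVERGENCE ANALYSIS

**Lemma A.1.** *Every excess in Algorithm 1 is at most one. Over each window of an active worker $i$,*

$$e^{X_i}(\omega_i^+)^2\le(1-\eta/4)\omega_i^2+10K_1^2X_i+4K_1^2\delta^2\gamma_i^2/\eta .$$

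*Proof.* We use induction over the windows. By (4), the anchor moves by $(\bar b_i,M_i\bar b_i+h_i)$ in normalized coordinates. We have $\|\bar b_i\|_{M_i}^2\le X_i\le\rho^2$ and $|\chi|\le X_i+\delta\gamma_i$, so Lemma 3.3 applies.

If $\omega_i>0$, then $\omega_i^+\le c+2K_1X_i$, where $c=(1-\eta/4)\omega_i+K_1\delta\gamma_i$. This bound is at most one, since $K_1\delta\le\eta/8$ and $2K_1\rho^2\le\eta/8$. Hence $(\omega_i^+)^2\le c^2+4K_1X_i$. Convexity of the square gives $c^2\le(1-\eta/4)\omega_i^2+4K_1^2\delta^2\gamma_i^2/\eta$.

If $\omega_i=0$, then $\omega_i^+\le K_1(2\sqrt{X_i}+\delta\gamma_i)\le1$, so $(\omega_i^+)^2\le8K_1^2X_i+2K_1^2\delta^2\gamma_i^2$.

In both cases, multiplying by $e^{X_i}$ adds at most $2X_i$. ∎

Define the duality gap of the regularizer by

$$\Gamma(x,y)=R(x)+R^*\Big(-\sum_iA_i^Ty_i\Big)+\sum_i\langle y_i,A_ix\rangle\ \ge0 .$$

Let $\Gamma_t$ be its value before iteration $t$. The initialization gives $\Gamma_0=0$.

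**Lemma A.2.** *In iteration $t$,*

$$e^{\delta\gamma}\Gamma_{t+1}\le\Gamma_t+\gamma\sum_{i\text{ active}}\frac{\nu_i}{2\gamma_i^2}\big(K_1^2\eta^2\omega_i^2-\|b_i\|_{M_i}^2\big).$$

*Proof.* The optimality condition of (3) is $-\sum_iA_i^T\tilde y_i\in\partial R(\tilde x)$, so $\Gamma(\tilde x,\tilde y)=0$. Use convexity of $R$ and $R^*$, and expand the bilinear term. This gives

$$\Gamma_{t+1}\le(1-\gamma)(\Gamma_t-\gamma Z),\qquad Z=\sum_i\langle\tilde y_i-y_i,A_i(\tilde x-x)\rangle=\sum_{i\text{ active}}\frac{\nu_i}{\gamma_i^2}\langle a_i,M_ib_i+h_i\rangle .$$

Since some worker is active, $\gamma<1$, and so $e^{\delta\gamma}\le1/(1-\gamma)$. Hence $e^{\delta\gamma}\Gamma_{t+1}\le\Gamma_t-\gamma Z$.

Next, $\|h_i\|_{M_i^{-1}}\le K_1\eta\omega_i\le\rho/2$, and

$$\langle a_i,M_ib_i+h_i\rangle\ge\|a_i\|_{M_i}\big(\|b_i\|_{M_i}-K_1\eta\omega_i\big).$$

If $b_i=a_i$, the right side is at least $\frac12(\|b_i\|_{M_i}^2-K_1^2\eta^2\omega_i^2)$. Otherwise it is at least $\rho^2/2=\frac12\|b_i\|_{M_i}^2$. ∎

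*Proof of Theorem 4.4.* Initialization takes at most $k/2$ time units and the loop takes $N\le k/2$. In Steps 1 and 2, sums over $i$ range over active workers.

**Step 1: the total motion is small.** Index the windows of worker $i$ by $j=0,\dots,N/N_i-1$. Let $\lambda_{ij}=e^{\delta\gamma_ij}\nu_{ij}$, so that $\lambda_{i,j+1}=e^{X_{ij}}\lambda_{ij}$. Write $\lambda_i^{\rm end}$ for the value after the last window. Define

$$\mathcal X=\sum_{i,j}\frac{\lambda_{ij}X_{ij}}{\gamma_i},\qquad\mathcal V=\sum_{i,j}\frac{\lambda_{ij}\omega_{ij}^2}{\gamma_i},\qquad\mathcal M=\sum_{i,j}\gamma_i\lambda_{ij},\qquad\mathcal E=\sum_iL_iD_i^2\gamma_i^3 .$$

By (5), $\sum_i\lambda_{i0}=e^\ell\mathcal E$.

Multiply Lemma A.2 by $e^{\delta\gamma t}$ and sum over $t$. During window $j$, the number $e^{\delta\gamma t}\nu_i$ lies in $[\lambda_{ij},2\lambda_{ij}]$. Therefore

$$e^\ell\Gamma_N+\tfrac12\mathcal X\le K_1^2\eta^2\mathcal V. \tag{10}$$

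Multiply Lemma A.1 by $\lambda_{ij}/\gamma_i$ and sum, using $\omega_{i0}=0$. This gives $\frac\eta4\mathcal V\le10K_1^2\mathcal X+4K_1^2\delta^2\mathcal M/\eta$. By the choice of $\eta$,

$$K_1^2\eta^2\mathcal V\le\tfrac14\mathcal X+16K_1^4\delta^2\mathcal M. \tag{11}$$

Since $e^X-1\le2X$ for $X\in[0,1]$, we also have

$$\sum_i\frac{\lambda_i^{\rm end}-\lambda_{i0}}{\gamma_i}\le2\mathcal X. \tag{12}$$

As $\gamma_i\le1$ and $\lambda_{ij}$ is non-decreasing in $j$,

$$\mathcal M\le\gamma N\sum_i\lambda_i^{\rm end}\le\frac\ell\delta\big(e^\ell\mathcal E+2\mathcal X\big).$$

Combining this with (10), (11) and $16K_1^4\delta\ell\le1/16$ gives $e^\ell\Gamma_N+\mathcal X/8\le e^\ell\mathcal E/16$. Consequently, at termination,

$$\Gamma_N\le\mathcal E,\qquad2\mathcal X\le e^\ell\mathcal E,\qquad\sum_i\nu_i=e^{-\ell}\sum_i\lambda_i^{\rm end}\le2\mathcal E. \tag{13}$$

**Step 2: the anchors stay close.** Let $\Delta_i=A_ix-p_i$ at termination, and let $Y_i=\sum_jX_{ij}$. Only iterations with $b_i\ne a_i$ contribute to $\Delta_i$. Each contributes at most $\gamma\|A_i(\tilde x-x)\|\le2\gamma D_i$, because $b_i$ is a multiple of $a_i$ with factor in $[0,1]$. Window $j$ contains at most $N_iX_{ij}/\rho^2$ such iterations. Hence

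$$\|\Delta_i\|\le2\gamma_iD_iY_i/\rho^2\qquad\text{and}\qquad\|\Delta_i\|\le2ND_i .$$

Using $Y_i^2\le2(e^{Y_i}-1)$ and then (12) and (13),

$$\sum_iL_i\|\Delta_i\|^2\le\frac8{\rho^4}\sum_iL_iD_i^2\gamma_i^2(e^{Y_i}-1)=\frac{8e^{-\ell}}{\rho^4}\sum_i\frac{\lambda_i^{\rm end}-\lambda_{i0}}{\gamma_i}\le\frac{8\mathcal E}{\rho^4}. \tag{14}$$

**Step 3: the duality gap.** Let $\Phi_i(z)=f_i(z)+\phi_i^*(y_i)-\langle y_i,z\rangle$, which is non-negative on $B_i$. Weak duality gives

$$F(x)-F(x^\star)\le\Gamma(x,y)+\sum_{i=1}^n\Phi_i(A_ix).$$

For an active worker, $q_i=y_i$ at termination, and $p_i-\Delta_i=A_ix-2\Delta_i$ lies in $B_i$. Smoothness and Lemma 3.1 therefore give

$$\Phi_i(A_ix)\le\Phi_i(p_i+\Delta_i)+\Phi_i(p_i-\Delta_i)\le2\Phi_i(p_i)+L_i\|\Delta_i\|^2\le80m\nu_i+L_i\|\Delta_i\|^2 .$$

For any other worker, $y_i=\nabla f_i(0)$ and $\Phi_i(A_ix)\le L_iD_i^2/2\le L_iD_i^2\gamma_i^3$. Together with (13) and (14),

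$$F(x)-F(x^\star)\le\big(1+160m+8\rho^{-4}\big)\sum_{i=1}^nL_iD_i^2\gamma_i^3 .$$

Finally, $\rho^{-1}\le m^{\mathcal O(1)}$, $\gamma_i\le m^{\mathcal O(1)}\ell^3\tau_i/k$ and $\ell=\mathcal O(\log k)$. ∎

*Proof of Theorem 4.6.* Move the origin to $x_0$ and add the indicator of the ball of radius $D$ to $R$. Theorem 4.4 applies with $D_i=D$ and gives the first claim. A budget of the stated order makes the error at most $\mu D^2/8$. By the growth condition, the output is then within $D/2$ of $x^\star$. Restart from it with $D$ halved. ∎

### A.3 LOWER BOUND

The notation introduced here is local to this subsection. Fix an integer $J>21/\xi$, and put $g=\lceil(a+5)J\rceil+15$ and $r=gJ+g+3$. Implied constants depend only on $a$ and $\xi$.

Consider a class of workers sharing the triple $(L,D,\tau)$, and let $T=k/\tau\ge k_0$. By Bertrand's postulate there are primes

$$h\in(T^{1/J},2T^{1/J}],\qquad s\in(h^7,2h^7].$$

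Put $H=h^J>T$. We build an instance for a *group* of $n_0=Hh^{J-1}s^2$ workers. Its solution is a hidden path through $H$ layers, and each layer takes one round to find.

**Paths.** Write each layer $t\in\{0,\dots,H-1\}$ in base $h$ as $(t_1,\dots,t_J)$, most significant digit first. A *label* is an element of $\Sigma=\{0,\dots,h-1\}^g$. A *state* $\theta\in\Sigma^J$ consists of $J$ registers.

A *path* starts in the zero state at layer $0$ and chooses a label $c$ at every layer. Let $j$ be the first digit in which $t$ and $t+1$ differ. The state at layer $t+1$ is obtained by overwriting each of the registers $j,\dots,J$ with $c$. Distinct labels thus lead to distinct states. Along any path, registers $1,\dots,j$ are constant on each *$j$-block*, meaning a set of layers with fixed $t_1,\dots,t_j$.

**Workers.** Let $P_{j,\theta}$ be the polynomial whose coefficients are the $gj$ entries of the first $j$ registers. Evaluate it modulo $h$ if $j<J$, and modulo $s$ if $j=J$. Index the workers by a layer and an element of $\mathbf F_h^{J-1}\times\mathbf F_s^2$. State $\theta$ at layer $t$ is *watched* by the $s$ workers

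$$\mathcal S_t(\theta)=\big\{\big(t,P_{1,\theta}(t_2),\dots,P_{J-1,\theta}(t_J),u,P_{J,\theta}(u)\big):u\in\mathbf F_s\big\}.$$

**Lemma A.3.** *If two paths have states $\theta_t\ne\theta_t'$ throughout an interval $I$ of layers, then*

$$\sum_{t\in I}|\mathcal S_t(\theta_t)\cap\mathcal S_t(\theta_t')|\le J(gJ)^Jh .$$

*Proof.* Let $j(t)$ be the first register in which the states differ. Consider a transition within $I$ whose first changing digit is $j'$. If $j'>j(t)$, then $j(t+1)=j(t)$. Otherwise the registers before $j'$ agree and the rest are overwritten. Since the states still differ, $j(t+1)=j'$.

So $j(t)$ is non-increasing. The layers with $j(t)=j$ form an interval in which no digit before the $j$th changes, and this interval meets at most $h$ of the $j$-blocks.

In one such block, a common watcher requires $t_{j+1}$ to be a root of the fixed nonzero polynomial $P_{j,\theta_t}-P_{j,\theta_t'}$. Once $t_{j+1}$ is chosen, the next difference of polynomials is fixed and nonzero, and $t_{j+2}$ must be one of its roots. This continues up to $u$; if $j=J$, only the condition on $u$ occurs. Each polynomial has fewer than $gJ$ roots, so the block contributes at most $(gJ)^J$. ∎

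**The instance.** For each layer, draw an independent, uniformly random table $\sigma_t:\Sigma^J\to\Sigma$. The *true path* $(\theta_t,c_t)_t$ always chooses $c_t=\sigma_t(\theta_t)$.

The variable $x$ has a coordinate for each triple $(t,\theta,c)$. Let $R$ be the indicator of the convex hull of the incidence vectors of all paths. Define

$$\varphi(\theta,c)=(\theta,\|\theta\|^2,c,\|c\|^2,1)\in\mathbf R^r,\qquad\kappa=D/\max\|\varphi\|=\Omega(D/h^2).$$

For a worker $i$ in layer $t$, set

$$\begin{gathered}A_ix=\kappa\sum_{\theta:\,i\in\mathcal S_t(\theta)}\ \sum_cx_{t,\theta,c}\,\varphi(\theta,c),\qquad f_i(z)=\frac L2\operatorname{dist}(z,\mathcal C_i)^2,\\ \mathcal C_i=\operatorname{conv}\big(\{0\}\cup\{\kappa\varphi(\theta,\sigma_t(\theta)):i\in\mathcal S_t(\theta)\}\big).\end{gathered}$$

Assumptions 4.2 and 4.3 hold, and the true path has objective value zero. The data $A_i$ and $R$ do not depend on the tables, while $f_i$ depends only on $\sigma_t$.

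The projection of a point onto $\mathcal C_i$ lies in the hull of at most $r+1$ vertices, and equals its projection onto that hull. Naming these vertices takes $\mathcal O(\log T)$ bits and determines the exact value and gradient. Exact first-order algorithms are therefore $a$-protocols on these instances once $k_0$ is large.

**Lemma A.4.** *Let $k_0$ be large. If $x$ is a convex combination of paths that gives the true path weight at most $1/2$, then $\sum_if_i(A_ix)\ge LD^2/(2Hs)$.*

*Proof.* Expanding squares gives vectors $\zeta_t$ of norm $\mathcal O(h^4)$ such that

$$\langle\zeta_t,\varphi(\theta,c)\rangle=\|c-c_t\|^2-gh^2\|\theta-\theta_t\|^2 .$$

This value is zero at $(\theta_t,c_t)$ and at least one at $(\theta_t,c)$ for $c\ne c_t$. It lies in $[-g^2Jh^4,0]$ when $\theta\ne\theta_t$. In particular, $\langle\zeta_t,\cdot\rangle\le0$ on $\mathcal C_i$ for every worker $i$ in layer $t$.

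Define the linear function

$$Z(x)=\sum_t\sum_{i\in\mathcal S_t(\theta_t)}\langle\zeta_t,A_ix\rangle .$$

It vanishes on the true path. Any other path has at least one *departure*, that is, a layer where it has the true state but a wrong label. Each departure contributes at least $\kappa s$ to $Z$.

Every maximal interval of wrong states directly follows a departure. By Lemma A.3, it contributes at least $-\kappa\,\mathcal O(h^5)\ge-\kappa s/2$. Thus $Z\ge\kappa s/2$ on every wrong path, and $Z(x)\ge\kappa s/4$.

It follows that

$$\sum_t\sum_{i\in\mathcal S_t(\theta_t)}\operatorname{dist}(A_ix,\mathcal C_i)\ge\frac{Z(x)}{\max_t\|\zeta_t\|}=\Omega(Ds/h^6)\ge D .$$

This sum has $Hs$ terms, so the Cauchy–Schwarz inequality gives the claim. ∎

The next lemma is a standard pointer-chasing argument in the style of Nisan & Wigderson (1993).

**Lemma A.5.** *Let player $t$ hold $\sigma_t$. In each round of a deterministic protocol, all players post messages simultaneously, using at most $B$ bits in total. After $H-1$ rounds, a guess of $c_{H-1}$ based on the messages is correct with probability at most $1/|\Sigma|+H\sqrt{HB/|\Sigma|}$.*

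*Proof.* Let $\mathcal F_t$ consist of the first $t$ rounds and the tables $\sigma_0,\dots,\sigma_{t-1}$. It determines $\theta_t$. Each message constrains only its sender's table, so the tables remain independent given $\mathcal F_t$. Let $\varepsilon_t$ be the expected total variation distance between the law of $c_t$ given $\mathcal F_t$ and the uniform law. Then $\varepsilon_0=0$.

Let $\mathcal G$ consist of $\mathcal F_t$ and the message of player $t+1$ in round $t+1$. By conditional independence, $c_t$ has the same law given $\mathcal G$ as given $\mathcal F_t$. Likewise, $\sigma_{t+1}$ has the same law given $\mathcal F_{t+1}$ as given $\mathcal G$.

For each label $c$, consider the entry of $\sigma_{t+1}$ at the state reached from $\theta_t$ by $c$. Let $d_c\in[0,1]$ be its distance from uniform given $\mathcal G$. Then

$$\varepsilon_{t+1}=\mathbf E\,d_{c_t}\le\varepsilon_t+\mathbf E\,\frac1{|\Sigma|}\sum_cd_c .$$

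These entries are distinct, and relative entropy with respect to a product measure is superadditive. Pinsker's and Jensen's inequalities therefore bound the last term by $\sqrt{I(\sigma_{t+1};\mathcal G)/|\Sigma|}$.

The mutual information is at most $HB$, because $\sigma_{t+1}$ is independent of the earlier tables. Hence $\varepsilon_{H-1}\le H\sqrt{HB/|\Sigma|}$, which proves the claim. ∎

*Proof of Theorem 4.8.* For large $k_0$ we have $n_0=\mathcal O(T^{2+14/J})\le T^{2+\xi}$. A class of $n'$ workers thus contains at least $n'/(2n_0)$ disjoint groups. Give every group of every class an independent instance on its own variables, and give the remaining workers $f_i=0$ and $A_i=0$. Then $F(x^\star)=0$, and we may assume that the output is feasible.

Fix a group, and condition on the shared randomness and on all other groups' tables. Let round $j$ consist of the replies to requests sent to this group during $[(j-1)\tau,j\tau)$. These requests depend on the group's tables only through earlier rounds. Each worker replies at most once per round, and only $\lfloor T\rfloor\le H-1$ rounds can affect the output.

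Merge the workers of each layer into one player. Lemma A.5 applies with $B=\mathcal O(n_0T^a)$. Since

$$H^3B=\mathcal O(h^{(a+5)J+14})=\mathcal O(|\Sigma|/h),$$

its bound is at most $1/2$ for large $k_0$.

Guess $c_{H-1}$ from the largest coordinate of the output in the last layer. If this guess is wrong, the true path has weight at most $1/2$, and Lemma A.4 applies. The group's expected loss is therefore at least $LD^2/(4Hs)$.

The class contributes at least

$$\frac{n'LD^2}{8n_0Hs}\ge\frac{n'LD^2}{8H^3s^3}=\Omega\big(n'LD^2\,T^{-3-21/J}\big)\ge n'LD^2\,T^{-3-\xi}$$

for large $k_0$. Summing over the classes completes the proof. ∎
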